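\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Worst-case payoff of fictitious play]{Fictitious Play Can Lose Almost All\\ of the Nash Equilibrium Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how badly continuous-time fictitious play can perform compared with a unique, completely mixed Nash equilibrium. For every $n\ge3$ and $\varepsilon>0$ we construct an open set of $n\times n$ games with payoffs in $[0,1]$ in which such an equilibrium pays both players more than $1-\varepsilon$, while almost every orbit of fictitious play pays both less than $\varepsilon$ in the long run. In these games distinct pure strategies have distinct best responses, a property that Ostrovski and van Strien conjectured would protect fictitious play from such an outcome. The main step is to show that almost every orbit is eventually confined near a pure strategy profile to which the equilibrium gives almost no weight. In the other direction, we prove their conjecture that the games in which a unique, completely mixed equilibrium dominates fictitious play have Lebesgue measure at most $0.01$.
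\end{abstract}

\maketitle

Fictitious play (FP), due to Brown~\cite{Brown}, is the learning rule in which each player best responds to the opponent's average past play. In continuous time it converges to equilibrium in zero-sum games~\cite{Harris} and in non-degenerate $2\times n$ games~\cite{Berger}, but in Shapley's $3\times3$ game it cycles~\cite{Shapley64}. Cycling need not harm the players: it can pay more than equilibrium, for FP~\cite{GH} as well as for replicator dynamics~\cite{KLPT}. Ostrovski and van Strien~\cite{OvS} showed that every game with a unique, completely mixed Nash equilibrium is linearly equivalent to one in which FP does at least as well as the equilibrium. For the opposite ranking they found a $3\times3$ example numerically, and they argued that such examples are exceptional. They made three conjectures about games with a unique, completely mixed equilibrium, whose precise parts are as follows.
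\begin{enumerate}
\item[(C1)] In the space of $n\times n$ games with entries in $[0,1]$, those in which the equilibrium Pareto dominates typical FP orbits have Lebesgue measure at most $0.01$.
\item[(C2)] If distinct pure strategies have distinct best responses, for both players, then the equilibrium does not Pareto dominate typical FP orbits.
\item[(C3)] Under the same hypothesis, typical FP orbits dominate the equilibrium in average payoff.
\end{enumerate}

We show that (C2) and (C3) fail by the largest possible margin. For every $n\ge3$ there is an open set of games with payoffs in $[0,1]$ and with Shapley's cyclic best responses, in which the unique, completely mixed equilibrium pays both players almost $1$, while almost every FP orbit eventually pays both almost $0$. More generally, the equilibrium payoffs and the long-run FP payoffs can be prescribed independently, to any accuracy. Nothing of this kind happens for $n=2$. We also prove (C1) for every $n\ge 2$. The third conjecture in~\cite{OvS} contains in addition an informal assertion about `most' games, which we do not decide.

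The closest earlier result that holds for almost all initial conditions is due to Viossat~\cite{Viossat}. He constructed symmetric $6\times6$ games in which the single-population best response dynamics eliminate the support of the unique equilibrium. That equilibrium is not completely mixed, and the construction joins two Rock-Paper-Scissors games. Our mechanism is different and needs only three strategies per player. Bena\"im, Hofbauer and Hopkins~\cite{BHH} compare the time average of a Shapley polygon with the equilibrium, and Goldberg et al.~\cite{GSSV} give lower bounds for the quality of FP as an approximate equilibrium. Linear return maps for a given cycle of play are developed in~\cite{KS,BP}. These decide local stability, whereas our main task is to control orbits from arbitrary starting points.

Section~\ref{sec:notation} fixes notation and discards a null set of degenerate orbits. In Section~\ref{sec:family} we define the games and locate their equilibrium. In Section~\ref{sec:limit} we prove that FP in these games is trapped near a pure profile, and we identify its limit set. Section~\ref{sec:payoff} converts this into the payoff comparison that disproves (C2) and (C3). Section~\ref{sec:rare} proves (C1), and Section~\ref{sec:end} discusses what remains open.

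\section{Notation and preliminary facts}\label{sec:notation}

In an $n\times n$ game $(A,B)$, player A chooses a row and player B a column. Mixed strategies are row vectors $p\in\Sigma^A$ and column vectors $q\in\Sigma^B$, and pure strategies are identified with unit vectors. We write $\BR_A,\BR_B$ for the best response correspondences, $\one$ for the all-ones vector, $r_+=\max(r,0)$, and
\[
\bar A(q)=\max_i\,(Aq)_i,\qquad \bar B(p)=\max_j\,(pB)_j .
\]
An \emph{FP orbit} is given by measurable strategies $x(t)\in\Sigma^A$, $y(t)\in\Sigma^B$, $t\ge0$, whose averages $p(t)=\frac1t\int_0^tx$ and $q(t)=\frac1t\int_0^ty$ satisfy
\[
x(t)\in\BR_A(q(t)),\qquad y(t)\in\BR_B(p(t))\qquad\text{for }t\ge1 .
\]
Its initial condition is $(p(1),q(1))$, and `almost every' refers to Lebesgue measure on $\Sigma^A\times\Sigma^B$. The average payoffs are $\hat u^A(t)=\frac1t\int_0^txAy$ and $\hat u^B(t)=\frac1t\int_0^txBy$. Along every orbit, $\hat u^A(t)-\bar A(q(t))$ and $\hat u^B(t)-\bar B(p(t))$ tend to zero~\cite{MSS,OvS}. We use the notion of domination from~\cite{OvS}.

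\begin{definition}\label{def:dom}
A Nash equilibrium $(E^A,E^B)$ \emph{dominates} an orbit if $\bar A(q(t))<\bar A(E^B)$ and $\bar B(p(t))<\bar B(E^A)$ for all large $t$.
\end{definition}

Multiplying $A$ and $B$ by positive numbers, and adding constants to the columns of $A$ and to the rows of $B$, gives a \emph{linearly equivalent} game. It has the same best responses, equilibria and FP orbits.

We work with the cumulative quantities
\[
P(t)=tp(t),\quad Q(t)=tq(t),\quad U=AQ,\quad V=PB .
\]
Player A plays a largest entry of $U$, player B plays a largest entry of $V$, and $\dot U=Ay$, $\dot V=xB$.

A game has \emph{no ties} if the entries in each column of $A$ are distinct, and so are those in each row of $B$. An orbit is \emph{regular} if at each time $t\ge1$ the two players together have at most three pure best responses. Part~(a) below is the improvement principle of Monderer and Sela~\cite{MS}. Part~(b) is a standard volume argument (compare~\cite{Aizenman}).

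\begin{lemma}\label{lem:regular}
Consider a game with no ties and a unique, completely mixed equilibrium.
\begin{enumerate}
\item[(a)] Along a regular orbit, play is pure and piecewise constant, with finitely many switches in bounded time. Each switch is made by one player, to a strategy that pays strictly more against the opponent's current strategy.
\item[(b)] Almost every initial condition has exactly one orbit, and this orbit is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $(U,V)$ as a point of $(\R^n/\R\one)^2$, where it obeys an autonomous differential inclusion. Let $Z$ be the set of points with at least four pure best responses in total. It lies in a finite union of subspaces of codimension two.

Consider a point outside $Z$ at which, say, rows $i,i'$ are both best responses. Nearby, B has a unique best response $j$. Hence $\phi=U_i-U_{i'}$ has the constant derivative $a_{ij}-a_{i'j}\ne0$ along every solution. This proves~(a), and shows that solutions are unique in both time directions as long as they avoid $Z$.

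The velocities $f^-,f^+$ before and after such a crossing differ only in their $V$-components, so $\phi(f^+-f^-)=0$. Up to a translation, the flow across the crossing is therefore the shear $\xi\mapsto\xi+(f^+-f^-)\phi(\xi)/\phi(f^-)$. Thus the flow is injective and preserves volume until it meets $Z$.

Fix a ball, a time $T$ and a small $h>0$. A solution that starts in the ball outside $Z$ and meets $Z$ within time $T$ is, at the last multiple of $h$ before the first meeting, within distance $O(h)$ of a bounded part of $Z$. This neighbourhood has volume $O(h^2)$. The starting points of such solutions are therefore covered by $O(1/h)$ sets of volume $O(h^2)$, and so form a null set.

Finally, the affine map $(p,q)\mapsto(Aq,pB)\in(\R^n/\R\one)^2$ is injective, since otherwise a segment of equilibria would pass through the completely mixed one. The dimensions agree, so (b) follows.
\end{proof}

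\section{A family of games with Shapley's best responses}\label{sec:family}

Fix $n\ge3$ and $0<s\le1/(20n)$. Let $\eta>0$ be small, and put
\[
\delta=\tfrac12\eta s^2,\qquad\tau=\eta^3 .
\]
In this section and the next, the constants in $O(\cdot)$ and the required smallness of $\eta$ depend only on $n$ and $s$. We call the strategies $3,\dots,n-1$ \emph{auxiliary}; for $n=3$ there are none. With
\[
\ell(q)=q_3+\dots+q_n-q_2,\qquad m(p)=p_n-(p_2+\dots+p_{n-1}),
\]
define a game $(A^\circ,B^\circ)$ by its payoffs against mixed strategies:
\begin{equation}\label{eq:game}
\begin{aligned}
(A^\circ q)_1&=\delta(q_1-s), & (pB^\circ)_1&=m(p)-\eta(p_1-s^2),\\
(A^\circ q)_2&=-\ell(q), & (pB^\circ)_2&=0,\\
(A^\circ q)_k&=-\ell(q)+3q_k-\tau,\quad & (pB^\circ)_k&=-m(p)+\tau(p_{k-1}-s-4p_1/s),\\
(A^\circ q)_n&=\ell(q), & (pB^\circ)_n&=-m(p),
\end{aligned}
\end{equation}
where $k$ runs over the auxiliary strategies. For $n=3$ this reads
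\[
A^\circ=\begin{pmatrix}\delta(1-s)&-\delta s&-\delta s\\0&1&-1\\0&-1&1\end{pmatrix},\qquad
B^\circ=\begin{pmatrix}-\eta(1-s^2)&0&0\\-1+\eta s^2&0&1\\1+\eta s^2&0&-1\end{pmatrix}.
\]
This case contains the whole mechanism. The auxiliary strategies only lengthen the cycle of best responses.

\begin{definition}
Let $\G=\G(n,s,\eta)$ be the set of games $(A,B)$ with no ties whose entries differ from those of $(A^\circ,B^\circ)$ by less than $\eta^4$, and which satisfy $a_{n1}>a_{21}$ and $b_{12}>b_{1n}$.
\end{definition}

Since $a^\circ_{n1}=a^\circ_{21}$ and $b^\circ_{12}=b^\circ_{1n}$, the set $\G$ is non-empty. It is also open.

\begin{lemma}\label{lem:order}
For small $\eta$, every game in $\G$ has the following properties.
\begin{enumerate}
\item[(a)] $\BR_A(j)=\{j\}$ and $\BR_B(i)=\{i+1 \bmod n\}$ for all pure strategies $i,j$.
\item[(b)] $a_{11}>a_{n1}>a_{i1}$ for $2\le i\le n-1$. In each row $i\ne n$ of $B$, the smallest entry is $b_{i1}$.
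\item[(c)] In the list
\[
\text{row }n,\ \text{column }1,\ \text{row }1,\ \text{column }2,\ \text{row }2,\ \dots,\ \text{column }n-1,\ \text{row }n-1,
\]
each strategy after the first becomes strictly dominated, by a pure or mixed strategy, when its predecessor is deleted.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are read off from~\eqref{eq:game}. In~(c), the dominating strategies are column $2$ for column $1$; the even mixture of rows $2,n$ for row $1$; the even mixture of columns $1,n$ for column $2$; row $n$ for row $2$; column $n$ for an auxiliary column; and row $2$ for an auxiliary row. Apart from the two ties broken in the definition of $\G$, each inequality used holds in $(A^\circ,B^\circ)$ with a margin of at least $s\eta^3$. It therefore persists in $\G$.
\end{proof}

\begin{proposition}\label{prop:nash}
For small $\eta$, every game in $\G$ has a unique Nash equilibrium $(E^A,E^B)$. It is completely mixed, with $E^A_1=s^2+O(\eta^3)$ and $E^B_1=s+O(\eta^3)$.
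\end{proposition}

\begin{proof}
Let $(p,q)$ be an equilibrium. If a strategy in the list of Lemma~\ref{lem:order}(c) has probability zero, then so do all later ones.

Suppose that $p_2=0$. Then no auxiliary strategy is used, and $p$ is supported on $\{1,n\}$. Against these rows column $2$ beats column $n$, so $q_n=0$. Against columns $1,2$, row $1$ beats row $n$, so $p_n=0$. But then $p_1=0$ as well, which is absurd. Hence $p_2>0$, and so $p_n,q_1,p_1,q_2>0$.

Rows $1,2,n$ are thus best responses. By~\eqref{eq:game} we get $\ell(q)=O(\eta^4)$, $q_1=s+O(\eta^3)$, and $q_k=O(\eta^3)$ for auxiliary $k$. It follows that $q_n=(1-s)/2+O(\eta^3)>0$.

Columns $1,2,n$ are thus best responses too. We get $m(p)=O(\eta^4)$, $p_1=s^2+O(\eta^3)$, and $p_{k-1}\le5s+O(\eta)$ for auxiliary $k$. Hence
\[
p_{n-1}\ge\tfrac12(1-s^2)-5ns-O(\eta)>0 .
\]
Row $n-1$ is last in the list, so every equilibrium is completely mixed. If there were two, the line through them would meet the boundary of $\Sigma^A\times\Sigma^B$ in an equilibrium that is not completely mixed.
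\end{proof}

\section{Limit set for FP in this family}\label{sec:limit}

The equilibrium gives little weight to row $1$ and to column $1$. We now show that FP gives them nearly all of its weight.

\begin{theorem}\label{thm:trap}
Let $n\ge3$ and $0<s\le1/(20n)$. There is $C=C(n,s)$ such that, for all sufficiently small $\eta$, every regular orbit of every game in $\G(n,s,\eta)$ satisfies
\[
\limsup_{t\to\infty}\frac1t\,\bigl|\{t'\in[1,t]:\text{the profile played at time $t'$ is not }(1,1)\}\bigr|\le C\eta .
\]
In particular, $\liminf p_1(t)\ge1-C\eta$ and $\liminf q_1(t)\ge1-C\eta$.
\end{theorem}

The idea is that column $1$ is nearly always played against row $1$. So $p_1$ cannot stay much below $q_1$, although $E^A_1$ is much smaller than $E^B_1$. This imbalance forces play, whenever it leaves $(1,1)$, to return after one quick revolution.

For the proof, fix a game in $\G$ and a regular orbit. A \emph{visit} is a maximal time interval during which B plays column $1$. The meaning of `sufficiently late' may depend on the orbit.

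\begin{lemma}\label{lem:visit}
There are infinitely many visits. Every visit that starts after time $1$ consists of a stay at $(n,1)$, of some length $T'$, followed by a stay at $(1,1)$ of length $T''\ge T'/\eta$.
\end{lemma}

\begin{proof}
A visit cannot last forever, because A would eventually play row $1$, and B would then leave column $1$. Suppose next that column $1$ is never played after some time. A strategy that is strictly dominated against everything the opponent still plays falls behind linearly in time, and is abandoned. By Lemma~\ref{lem:order}(c), the rows $1,\dots,n-1$ are abandoned one after another. Then A plays only row $n$, and B returns to column $1$, a contradiction.

By Lemmas~\ref{lem:regular}(a) and~\ref{lem:order}, B can enter column $1$ only while A plays row $n$. The only possible switch from $(n,1)$ leads to $(1,1)$, and from there only B can switch. The margin $V_1-\max_{j\ne1}V_j$ vanishes at both ends of the visit. At $(n,1)$ it grows at rate at least $1+\eta s^2-2\eta^4\ge1$. At $(1,1)$ it falls at rate at most $\eta(1-s^2)+2\eta^4\le\eta$. Hence $T'\le\eta T''$.
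\end{proof}

Put $U_*=\max(U_2,\dots,U_{n-1})$, and introduce the coordinates
\[
u=\tfrac12(U_n-U_*),\quad w=U_1-\tfrac12(U_n+U_*),\quad v=V_2-V_n,\quad z=2V_2-V_1-V_n .
\]
Up to adding a common number to each triple,
\begin{equation}\label{eq:coords}
(U_1,U_*,U_n)=(w,-u,u),\qquad(V_1,V_2,V_n)=(v-z,0,-v).
\end{equation}
So A plays row $1$ when $|u|<w$, and row $n$ when $u>w_+$. When $u<-w_+$, she plays one of the rows $2,\dots,n-1$, which we denote by $*$. Since $U_*\ge U_2$, the formulas~\eqref{eq:game} give
\begin{equation}\label{eq:slow}
w\le\delta(Q_1-st)+O(\eta^4t),\qquad z=\eta(P_1-s^2t)+O(\eta^4t).
\end{equation}

\begin{lemma}\label{lem:exit}
Let $t_0$ be the end of a sufficiently late visit. Then B plays no auxiliary column during $[t_0,2t_0]$, and at time $t_0$,
\[
|u|<w\le\tfrac12s^2z,\qquad v=z,\qquad0<z\le\eta t_0 .
\]
\end{lemma}

\begin{proof}
At time $t_0$, row $1$ is the unique best response of A, so $w>|u|$. Summing Lemma~\ref{lem:visit} over all visits up to $t_0$ gives $Q_1(t_0)\le P_1(t_0)+\eta t_0+C_0$, where $C_0$ depends only on the orbit. For small $\eta$ and large $t_0$, we deduce from~\eqref{eq:slow} that at time $t_0$
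\[
0<w\le\delta\bigl(P_1-\tfrac12st_0\bigr),\qquad\eta\bigl(P_1-\tfrac12st_0\bigr)\le z\le\eta t_0 .
\]
Thus $P_1(t_0)>st_0/2$ and $0<w\le\delta z/\eta=s^2z/2$.

For $t\in[t_0,2t_0]$ we have $4P_1(t)/s>2t_0\ge P_{k-1}(t)$. Hence $V_k-V_n\le-\tau st+O(\eta^4t)<0$ for every auxiliary $k$. In particular B switches at $t_0$ to column $2$ or $n$, which means $v-z=\max(0,-v)$. As $z>0$, this forces $v=z$.
\end{proof}

The next lemma is the core of the argument. Between two visits, $(u,v)$ moves as in a zero-sum game, and nearly conserves a piecewise linear energy of the kind studied in~\cite{vS}. Meanwhile the threshold $z$ for re-entering column $1$ drifts down.

\begin{lemma}\label{lem:excursion}
Let $t_0$ be the end of a sufficiently late visit, and let $u_0,w_0,z_0$ be the coordinates at $t_0$. Then the next visit starts before time $t_0+5z_0$, and its stay at $(n,1)$ has length $T'$ with $2z_0\le T'=O(z_0)$.
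\end{lemma}

\begin{proof}
We follow the orbit until the next visit or until time $t_0+5z_0\le2t_0$, whichever comes first. By Lemma~\ref{lem:exit}, B plays column $2$ when $v>0$ and column $n$ when $v<0$. Up to errors $O(\eta^3)$, the velocities are
\[
\dot u=-\sgn v,\qquad\dot w=-\delta s,\qquad
(\dot v,\dot z)=\begin{cases}(0,\ \eta(1-s^2))&\text{in row }1,\\(\sgn u,\ -\eta s^2)&\text{in the other rows.}\end{cases}
\]
In particular $w$ is decreasing, $w=w_0+O(\eta z_0)$, and $z=z_0+O(\eta z_0)>0$. By~\eqref{eq:coords}, the next visit starts when $v$ reaches $z$, and this can happen only in row $n$. The orbit therefore passes through the following phases, where the last two columns are correct up to $O(\eta z_0)$.
\[
\begin{array}{c|c|c|c|c}
\text{phase}&\text{profile}&\text{ends when}&\text{duration}&(u,v)\text{ at the end}\\\hline
1&(1,2)&u=-w_+&u_0+w_0&(-w_0,\ z_0)\\
2&(*,2)&v=0&z_0&(-w_0-z_0,\ 0)\\
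3&(*,n)&u=-w_+&z_0&(-w_0,\ -z_0)\\
4&(1,n)&u=w_+&2w_0&(w_0,\ -z_0)\\
5&(n,n)&v=0&z_0&(w_0+z_0,\ 0)\\
6&(n,2)&v=z\text{ or }u=w_+&z_0&(w_0,\ z_0)
\end{array}
\]
Phase $4$ is absent if $w\le0$ at the end of phase $3$. In that case $w_0=O(\eta z_0)$, so the table is still correct. The total duration is at most $4z_0+4w_0+O(\eta z_0)<5z_0$, so all the phases are completed within the time considered.

To decide how phase $6$ ends, let
\[
H=(|u|-w_+)_++|v| .
\]
In phases $1$ and $4$ the first term vanishes, and $\dot H=O(\eta^3)$. In the other phases the derivatives of $|u|$ and $|v|$ cancel up to $O(\eta^3)$, and $w_+$ does not increase. Since $H(t_0)=z_0$, we have $H\ge z_0-O(\eta^3z_0)$ at the end of phase $6$. At the same moment, by the table and Lemma~\ref{lem:exit},
\begin{equation}\label{eq:drift}
\begin{aligned}
z-z_0&=\eta(1-s^2)(u_0+3w_0)-4\eta s^2z_0+O(\eta^2z_0)\\
&\le-2\eta s^2z_0+O(\eta^2z_0).
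\end{aligned}
\end{equation}
There we also have $0<v\le z$, and so
\[
u-w_+=H-v\ge H-z\ge\eta s^2z_0>0 .
\]
Thus phase $6$ ends with $v=z$, and the next visit starts.

At its start, $U_n-U_1=u-w$ is at least $\eta s^2z_0$, and by the table it is $O(\eta z_0)$. During the stay at $(n,1)$ it falls to zero at the rate $a_{11}-a_{n1}=\delta(1-s)+O(\eta^4)$, which lies in $[\delta/2,\delta]$. As $\delta=\eta s^2/2$, the bounds on $T'$ follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $t_0<t_1$ be the ends of two consecutive late visits. By Lemma~\ref{lem:excursion}, the time spent away from $(1,1)$ during $[t_0,t_1]$ is at most $C_1z_0$, where $C_1=C_1(n,s)$. By Lemmas~\ref{lem:visit} and~\ref{lem:excursion}, $t_1-t_0\ge2z_0/\eta$. By Lemma~\ref{lem:exit}, $z_0\le\eta t_0$. So this time is bounded both by $C_1\eta(t_1-t_0)$ and by $C_1\eta t_0$.

Given a large $t$, apply the first bound to the late intervals completed before $t$, and the second to the interval containing $t$. The time spent away from $(1,1)$ up to $t$ is then at most $2C_1\eta t$, plus a constant depending on the orbit.
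\end{proof}

The same estimates identify the limit set. This is not needed for the payoff comparison.

\begin{proposition}\label{prop:cycle}
For small $\eta$, all regular orbits of a given game in $\G$ converge to the same closed polygon, and they eventually repeat the itinerary
\[
(1,2)\to(2,2)\to(2,n)\to(1,n)\to(n,n)\to(n,2)\to(n,1)\to(1,1).
\]
\end{proposition}

\begin{proof}
By the lemmas above, B eventually plays only columns $1,2,n$. Then $U_k-U_2\to-\infty$ for auxiliary $k$, so that eventually $U_*=U_2$ and A plays only rows $1,2,n$.

During a late visit, $\dot u=O(\eta^4)$ and $\dot w=\delta(1-s)+O(\eta^4)$. Moreover $v-z$ rises from zero at rate $1+O(\eta)$, and falls back to zero at rate $\eta(1-s^2)+O(\eta^4)$. Hence $\eta(1-s^2)T''=(1+O(\eta))T'$. Up to $O(\eta z_0)$, the coordinates at the ends of consecutive visits therefore satisfy
\[
u_1=w_0,\qquad w_1=w_0+T'/\kappa,\qquad z_1=z_0+T',\qquad\text{where }\kappa=2(1+s)/s^2 .
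\]
Since $2z_0\le T'=O(z_0)$, we get $z_1\ge2z_0$ and $w_1\ge cz_1$ with $c=c(n,s)>0$. From then on $w$ stays positive and phase $4$ is present, which gives the itinerary.

Now $\dot H=\delta s+O(\eta^3)$ in phases $2,3,5,6$, so~\eqref{eq:drift} yields
\[
\delta(1-s)T'=(4\eta s^2+4\delta s)z_0-\eta(1-s^2)(u_0+3w_0)+O(\eta^2z_0).
\]
Each of the eight phases has constant velocity and ends when a linear form vanishes. So the durations and the return map $L$ are linear in $(u_0,w_0,z_0)$, and the computations above hold as identities between linear forms, with error coefficients of the stated orders. Thus $L=L_0+O(\eta)$, where $L_0$ is given by
\[
u_1=w_0,\qquad w_1=\frac{4s^2+2s^3}{1-s^2}\,z_0-u_0-2w_0,\qquad z_1=z_0+\kappa(w_1-w_0).
\]
The map $L_0$ preserves $z-\kappa w$. Its eigenvalues are $1,\lambda_0,1/\lambda_0$, where $\lambda_0+1/\lambda_0=6(1+s)/(1-s)$. So $L$ has a simple real eigenvalue $\lambda>5$, and two eigenvalues of modulus less than $3/2$.

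As $z$ at least doubles in each round, the orbit has a non-zero component along the leading eigenvector. The eight durations in the $r$th round are therefore $c'\lambda^r(d_1,\dots,d_8)+o(\lambda^r)$, where only $c'>0$ depends on the orbit. Summing over rounds, the values of $(p,q)$ at the eight switches converge to limits that do not depend on the orbit. Between switches the orbit follows straight segments.
\end{proof}

\section{FP vs.~Nash equilibrium payoff: the worst case}\label{sec:payoff}

Linear equivalence lets us attach any payoff to the opponent's first strategy without changing the dynamics. Theorem~\ref{thm:trap} therefore gives our main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $\varepsilon>0$ and $\alpha^A,\alpha^B,\beta^A,\beta^B\in[0,1]$. There is a non-empty open set of $n\times n$ games with entries in $(0,1)$, each of which has the following properties.
\begin{enumerate}
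\item[(a)] $\BR_A(j)=\{j\}$ and $\BR_B(i)=\{i+1\bmod n\}$ for all pure strategies $i,j$.
\item[(b)] The Nash equilibrium is unique and completely mixed. Its payoffs differ from $\alpha^A$ and $\alpha^B$ by less than $\varepsilon$.
\item[(c)] Almost every initial condition has exactly one FP orbit. Along this orbit, for all large $t$, both $\hat u^A(t)$ and $\bar A(q(t))$ differ from $\beta^A$ by less than $\varepsilon$, and both $\hat u^B(t)$ and $\bar B(p(t))$ differ from $\beta^B$ by less than $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Moving the four target numbers by less than $\varepsilon/4$, we may assume that they lie in $(0,1)$. Choose $s$ and then $\eta$ so small that the preceding results apply, with $E^A_1,E^B_1<\varepsilon/4$ and $C\eta<\varepsilon/4$. The entries of games in $\G$ lie in $(-3,3)$. For $(A,B)\in\G$ put
\[
a'_{ij}=\theta a_{ij}+\begin{cases}\beta^A&j=1,\\\alpha^A&j\ne1,\end{cases}\qquad
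b'_{ij}=\theta b_{ij}+\begin{cases}\beta^B&i=1,\\\alpha^B&i\ne1,\end{cases}
\]
where $0<\theta<\varepsilon/12$ is small enough that all entries lie in $(0,1)$. The games $(A',B')$ form a non-empty open set, and each is linearly equivalent to a game in $\G$.

Under any joint distribution of play whose column marginal is $q$, the payoff from $A'$ is within $\varepsilon/4$ of $q_1\beta^A+(1-q_1)\alpha^A$. The analogous statement holds for $B'$. Now (a) follows from Lemma~\ref{lem:order}, (b) from Proposition~\ref{prop:nash}, and (c) from Lemma~\ref{lem:regular} and Theorem~\ref{thm:trap}.
\end{proof}

Take $\alpha^A=\alpha^B=1$, $\beta^A=\beta^B=0$ and $\varepsilon<1/2$. Then the equilibrium dominates almost every orbit, both in the sense of Definition~\ref{def:dom} and in average payoff. So (C2) and (C3) are false for every $n\ge3$, and they remain false if a null set or a nowhere dense set of games is excluded.

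\begin{remark}
Theorem~\ref{thm:main} is sharp in the size of the loss, which cannot exceed $1$, and in the size of the game. Indeed, a $2\times2$ game with a unique, completely mixed equilibrium is linearly equivalent to a zero-sum game. There FP converges to the equilibrium, and the average payoffs converge to the equilibrium payoffs.
\end{remark}

\section{Domination by Nash equilibrium is rare}\label{sec:rare}

Let $D_n\subset[0,1]^{2n^2}$ be the set of games with a unique, completely mixed equilibrium that dominates at least one FP orbit. By Theorem~\ref{thm:main}, $D_n$ has non-empty interior for all $n\ge3$. Nevertheless (C1) holds.

\begin{theorem}\label{thm:rare}
The set $D_2$ is empty. The outer Lebesgue measure of $D_3$ is at most $7/729$, and for $n\ge4$ that of $D_n$ is at most $2\cdot4^{-n}$. All these bounds are less than $0.01$.
\end{theorem}

We treat the entries as independent uniform random variables and ignore degeneracies of probability zero. Call $A$ \emph{balanced} if $AE$ is a multiple of $\one$ for some completely mixed $E$. Equivalently, the columns of $A$, viewed in $\R^n/\R\one$, have $0$ inside their convex hull. The game has a completely mixed equilibrium exactly when $A$ and $B^\top$ are balanced.

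The $n$ columns satisfy one linear relation in $\R^n/\R\one$, and replacing a column $a$ by $\one-a$ reverses the sign of its coefficient. So, as in Wendel's theorem~\cite{Wendel},
\begin{equation}\label{eq:wendel}
\Pr(A\text{ is balanced})=2^{1-n}.
\end{equation}

The case $n=3$ needs two lemmas. Call a balanced matrix \emph{exposed} if $\bar A(q)<\bar A(E)$ for some $q$. Say that it has \emph{type I} if its column maxima lie in three different rows, and \emph{type II} otherwise. These properties are invariant under permutations of rows and of columns.

\begin{lemma}\label{lem:exposed}
For $n=3$ and each of the two types, the probability that $A$ is exposed and of that type is at most $1/9$.
\end{lemma}

\begin{proof}
Normalise a column to have minimum $0$ and maximum $1$. It then lies on the hexagon with vertices $e_1,e_1+e_2,e_2,e_2+e_3,e_3,e_3+e_1$, which we view as a circle of length $6$. Its position is uniform on this circle, because the order of its entries is uniform and the normalised middle entry is independently uniform. Opposite directions are at distance $3$, and the row of the maximum divides the circle into three arcs of length $2$. The matrix is balanced exactly when all three gaps between its columns are shorter than $3$.

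The columns lie in different arcs with probability $2/9$. Given this, each gap exceeds $3$ with probability $1/8$, and these events are disjoint. So $A$ is balanced of type I with probability $\frac29\cdot\frac58=\frac5{36}$. By~\eqref{eq:wendel}, it is balanced of type II with probability $\frac14-\frac5{36}=\frac19$.

If $A$ and $A^\top$ are both balanced, then $A$ is not exposed: if $pA$ is a multiple of $\one$, then $\bar A(q)\ge pAq=pAE=\bar A(E)$. It remains to show that this happens, with type I, with probability at least $1/36$.

Let $F$ be the event that the three largest entries of $A$ lie in distinct rows and columns. It has probability $6/\binom93=1/14$, and it puts the column maxima in different rows. Condition on $F$, and permute so that these entries are $a_{jj}=d_j$ with $d_1<d_2<d_3$. Given the $d_j$, the other entries are independent and uniform on $[0,d_1]$.

Let $\{j,k,l\}=\{1,2,3\}$ with $j<k$. The gap between columns $j$ and $k$ exceeds $3$ exactly when $a_{lj}>a_{kj}$, $a_{lk}>a_{jk}$ and
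\[
\frac{a_{lj}-a_{kj}}{d_j-a_{kj}}+\frac{a_{lk}-a_{jk}}{d_k-a_{jk}}>1 .
\]
The first two conditions hold with probability $1/4$. Given them, replacing $d_j,d_k$ by $d_1$ turns the two fractions into independent uniform variables $\omega,\omega'$ on $[0,1]$. The left side is at most $\omega+\omega'd_1/d_k$, which exceeds $1$ with probability $d_1/(2d_k)$.

The $d_j$ are the top three order statistics of nine uniform variables, so $d_1/d_2$ and $d_1/d_3$ have means $7/8$ and $7/9$. Therefore
\[
\Pr(A\text{ is not balanced}\mid F)\le\frac18\Bigl(\frac78+2\cdot\frac79\Bigr)=\frac{175}{576}.
\]
The same bound holds for $A^\top$. Finally, $\frac1{14}\bigl(1-\frac{350}{576}\bigr)>\frac1{36}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $A$ and $B^\top$ be non-degenerate balanced $3\times3$ matrices, and permute the rows and columns of $B$ uniformly at random. The probability that the equilibrium is unique is at most $1/3$ if both have type I, at most $1/6$ if their types differ, and at most $1/9$ if both have type II.
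\end{lemma}

\begin{proof}
Let $f_A(j)$ be the best response to column $j$. In $\R^3/\R\one$, the boundary of the triangle spanned by the columns crosses each of the three indifference rays once. So for each row $i$ there is exactly one edge of $\Sigma^B$ containing a point at which the two rows other than $i$ are the best responses. Let $g_A(i)$ be the column omitted by this edge. Define $f_B,g_B$ symmetrically.

A fixed point of $f_B\circ f_A$ gives a pure equilibrium, and a fixed point of $g_B\circ g_A$ gives an equilibrium with supports of size two. Uniqueness requires that there be neither.

For type I, $f_A$ is a bijection and $g_A=f_A^{-1}$. For type II, we can label the strategies so that columns $1,2$ lie in the sector of row $1$, and column $3$ lies in that of row $2$, with column $2$ the nearer to this sector. Then the lists of values are $f_A=(1,1,2)$ and $g_A=(2,2,1)$.

If both matrices have type I, then $f_B\circ f_A$ must be one of the two derangements among six permutations. If $A$ has type II and $B^\top$ has type I, the two conditions force the bijection $f_B$ to be $(3,1,2)$. The other mixed case is symmetric.

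If both have type II, there are uniformly random orderings $(r_1,r_2,r_3)$ of the rows and $(c_1,c_2,c_3)$ of the columns with
\[
f_B(r_1)=f_B(r_2)=c_1,\quad f_B(r_3)=c_2,\qquad g_B(c_1)=g_B(c_2)=r_2,\quad g_B(c_3)=r_1 .
\]
The conditions become $f_A(c_1)=r_3\ne f_A(c_2)$ and $g_A(r_2)=c_3\ne g_A(r_1)$. The first allows four orderings of the columns and determines $r_3$. The second then leaves at most one choice of $(r_1,r_2)$. So at most $4$ of the $36$ labellings remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Let $n=2$. A dominated orbit eventually has $p(t)\ne E^A$ and $q(t)\ne E^B$. Each of $p(t),q(t)$ then stays on one side of the equilibrium, so both players eventually use fixed pure strategies. These form a pure equilibrium, a contradiction.

Let $n=3$. For a game in $D_3$, the independent matrices $A$ and $B^\top$ are both exposed. By Lemmas~\ref{lem:exposed} and~\ref{lem:count}, the outer measure of $D_3$ is at most
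\[
\frac1{81}\Bigl(\frac13+2\cdot\frac16+\frac19\Bigr)=\frac7{729}.
\]

Let $n\ge4$. We use Shapley's index theorem~\cite{Shapley74}, with the usual sign convention: in a non-degenerate game with positive payoffs the indices of the equilibria sum to $1$, and a completely mixed equilibrium has index $(-1)^{n+1}\sgn(\det A\det B)$. By~\eqref{eq:wendel}, a completely mixed equilibrium exists with probability $4^{1-n}$. Exchanging two rows of $A$ alone preserves both the measure and this event, and it reverses the index. A unique equilibrium has index $1$, which gives the bound $\frac12\cdot4^{1-n}$.
\end{proof}

\section{Concluding remarks on the worst case}\label{sec:end}

The comparison in~\cite{OvS} shows that a suitable choice within a linear equivalence class makes FP look good. Theorem~\ref{thm:main} shows that there are open sets of classes, already with three strategies and with Shapley's pure best responses, in which another choice makes it look almost as bad as the payoff range allows. Any criterion that protects FP from such losses must therefore use more information than the pure best responses.

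Two features of the construction should be kept in mind. First, the loss concerns the average payoff and the expected payoffs $\bar A(q(t))$, $\bar B(p(t))$. The payoff realised at a single instant can be high during the brief departures from $(1,1)$. Second, the incentives that drive the players are small. Some smallness is unavoidable: if payoffs lie in $[0,1]$ and $\bar A(q),\bar B(p)<\varepsilon$, then $(p,q)$ is an $\varepsilon$-equilibrium.

Finally, Theorem~\ref{thm:rare} proves (C1) as it was posed, for the unconditional Lebesgue measure. Much of its bound comes from the rarity of unique, completely mixed equilibria themselves. It remains open how often FP wins or loses conditionally on such an equilibrium, and in particular what happens to these conditional probabilities as $n\to\infty$.

\end{document}
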